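\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
{\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Sharp detection and efficient estimation of the stability index of linear multifractional stable processes near the Gaussian case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear multifractional stable motion with unknown Hurst and scale functions is observed on a grid of mesh $1/n$. We determine exactly how well it can be told from a multifractional Brownian motion, and how well its stability index $\alpha$ can be estimated near $2$. When $2-\alpha=4\lambda\ln n/n$, the problem reduces asymptotically to observing one Poisson variable of mean $\lambda$, and the best test of $\alpha=2$ has total error $e^{-\lambda}$. For every slower approach to $2$ we construct an efficient, asymptotically normal estimator, with variance $4(2-\alpha)\ln(1/(2-\alpha))/n$. This is also the optimal variance for an independent sample, so dependence, nonstationarity and the two unknown functions cost nothing. The lower bounds come from an inequality for the Fisher information about $\alpha$ that holds for symmetric stable vectors of any dimension and any dependence structure.
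\end{abstract}
\tableofcontents

\section{Introduction}
Multifractional Brownian motion \cite{BJR,PLV} describes signals whose roughness changes along the path, according to a Hurst function $H(t)$. Linear multifractional stable motion \cite{ST} adds heavy tails, by making the driving noise $\alpha$-stable. The two models form one family, indexed by $0<\alpha\le2$, whose end point is unlike its other members: the variance is infinite as soon as $\alpha<2$. Whether $\alpha=2$, and how far from $2$ it is, are therefore basic questions when the family is fitted to data.

Most statistical work chooses one of the two cases in advance. See \cite{BS} for the Gaussian case and \cite{AH1,AH2} for $1<\alpha<2$. For constant $H$ and fixed $\alpha<2$, estimators with rate $n^{-1/2}$ are given in \cite{MOP,LP}. Dang \cite{Dang} estimates $\alpha$ in both multifractional cases with a single statistic, built on the negative power variations of \cite{DI}. At $\alpha=2$, the rate obtained in the 2017 version of that paper is at best $n^{-(1-H(t_0))/3}$, where $t_0$ is the centre of the sampling window. These results are for fixed $\alpha$, and they do not describe the junction of the two cases. For independent observations, DuMouchel \cite{DuM} pointed out that $\alpha=2$ is a singular point of the model. Nagaev and Shkol'nik \cite{NS} proved that the Fisher information of one observation is equivalent to
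\begin{equation}\label{NS}
\frac1{4\eps\ln(1/\eps)}\qquad\text{as }\eps=2-\alpha\to0 .
\end{equation}
We know of no counterpart for fractional or multifractional processes, whose likelihood has no usable expression.

The purpose of this work is to solve the testing and estimation problems at this junction, with exact constants. We show that the detection boundary is $2-\alpha\asymp\ln n/n$, and that the limit experiment there is a Poisson family. We give an estimator that is efficient whenever $\alpha\to2$ more slowly. Neither the test nor the estimator requires knowledge of the Hurst or scale function. Optimality follows from a general inequality: up to an explicit term that measures information carried by scales, no $n$-dimensional symmetric stable vector has asymptotically more information about $\alpha$ than $n$ times (\ref{NS}).

Several of our tools are borrowed. The threshold $\sqrt{2\ln n}$ and whitening before thresholding are familiar from sparse detection \cite{DJ,HJ}. Large increments are counted in \cite{AJ} to estimate the jump activity of a semimartingale. Logarithmic variations of stable processes appear in \cite{SPT}, and analysis on Poisson space is applied to stable moving averages in \cite{BPT}. The information inequality combines Lewis's change of basis \cite{Lewis} and the trace method of \cite{AW} with a representation of the score that we have not seen elsewhere.

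Section \ref{sec2} contains the model, the procedures and the three theorems. They are proved in Section \ref{sec3}, after some lemmas collected in Subsection \ref{aux}.

\section{Settings and main results}\label{sec2}
Throughout, $\eps=2-\alpha$ and $|\cdot|$ is the Euclidean norm. We write $M_\alpha(g)=\int g\,dM_\alpha$ for the integral against a symmetric $\alpha$-stable random measure \cite{SaT}, normalized by
\[
\E e^{iM_\alpha(g)}=\exp\Big(-\int (g^2/2)^{\alpha/2}\,d\mathsf m\Big).
\]
Thus $M_2$ is the standard Gaussian measure. Unless stated otherwise, the control measure $\mathsf m$ is Lebesgue measure. Let $\kappa_d(x)=(|x|^d-1)/d$ and $\kappa_0(x)=\ln|x|$.

\begin{defn}
Let $U=[1,2]$, $H:U\to(0,1)$, $\sigma:U\to(0,\infty)$ and $d(t)=H(t)-1/\alpha$. The process
\begin{equation}\label{model}
X(t)=\sigma(t)\int_\R\big(\kappa_{d(t)}(t-s)-\kappa_{d(t)}(s)\big)M_\alpha(ds),\qquad t\in U,
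\end{equation}
is a \emph{linear multifractional stable motion} if $\alpha<2$, and a \emph{multifractional Brownian motion} if $\alpha=2$.
\end{defn}

The kernel used in \cite{Dang} is $d(t)$ times ours. Where $d$ does not vanish, that process is the case in which $\sigma$ is a multiple of $|d|$. Dividing by $d$ allows $H$ to cross the level $1/\alpha$.

We observe $X(t_k)$, where $t_k=1+k/n$ and $0\le k\le n$. Fix $B>2$. Let $\Theta_B$ be the set of pairs $(H,\sigma)$ such that $1/B\le H\le1-1/B$ and the $C^2$ norms of $H$ and $\ln\sigma$ are at most $B$. Fix also a sequence $\bar\eps_n\ge n^{-1/2}$ that tends to $0$, as slowly as desired. Parameters are called \emph{admissible} if $0\le\eps\le\bar\eps_n$ and $(H,\sigma)\in\Theta_B$. All three may depend on $n$.

Our procedures use an integer $m\ge7$ and are built in four steps.

\emph{Blocks.} Let $\triangle_k=X(t_{k+2})-2X(t_{k+1})+X(t_k)$. For $0\le j<J=\lfloor (n+1)/(m+2)\rfloor$, put $k_j=j(m+2)$ and $V_j=(\triangle_{k_j+i})_{0\le i<m}$. For constant exponent $d$ and unit mesh, the kernel of a block is
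\[
g_d(s)=\big(\kappa_d(i+2-s)-2\kappa_d(i+1-s)+\kappa_d(i-s)\big)_{0\le i<m}.
\]

\emph{Whitening.} For $v\in\R^m$ let $A_1v=(v_i)_{0\le i\le2}$ and $A_2v=(v_{2i}+2v_{2i+1}+v_{2i+2})_{0\le i\le 2}$. These are three consecutive second differences at lag one and at lag two. For a number $h\in(0,1)$ set
\begin{gather*}
\gamma(\eps,h)=\E\ln|A_1M_\alpha(g_{h-1/\alpha})|,\qquad
T_h=e^{\gamma(0,h)}\Big(\int g_{h-1/2}\,g_{h-1/2}^{\top}\Big)^{-1/2},\\
K_{\eps,h}=e^{-\gamma(\eps,h)}\,T_h\,g_{h-1/\alpha}.
\end{gather*}
The coordinates of $K_{0,h}$ are orthonormal in $L^2(\R)$. Group consecutive blocks into $\lfloor n^{1/3}\rfloor$ bins whose sizes differ by at most one. Let $\widehat\ell_j$ and $\widehat H_j$ be the averages of
\[
\ln|A_1V_{j'}|\qquad\text{and}\qquad\log_2\big(|A_2V_{j'}|/|A_1V_{j'}|\big)
\]
over the blocks $j'$ in the bin of $j$. We project $\widehat H_j$ on $\mathcal H=[\frac1{2B},1-\frac1{2B}]$ and put $\widehat W_j=e^{-\widehat\ell_j}T_{\widehat H_j}V_j$.

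\emph{Counting.} Let $\psi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[1+1/m,\infty)$. With $\Psi(w)=\psi(|w|^2)$, define
\[
N(\tau)=\sum_j\Psi(\widehat W_j/\tau),\qquad p_\tau(\eps,h)=\E\,\Psi\big(M_{2-\eps}(K_{\eps,h})/\tau\big).
\]
Let $\tau_*^2=(2+1/m)\ln n$. Our test statistic is the integer $N_n=\lfloor N(\tau_*)+1/2\rfloor$.

\emph{Estimation.} Let $\widetilde\eps\ge0$ be the solution $x$ of $\frac n2x\,\tau_*^{x-2}=N(\tau_*)$. If $0<\widetilde\eps<1/2$, put $\widehat\tau^2=(2+1/m)\lceil1+\ln(1/\widetilde\eps)\rceil$, and let $\widehat\eps$ be the smallest minimizer of
\[
x\mapsto\Big|N(\widehat\tau)-\sum_jp_{\widehat\tau}(x,\widehat H_j)\Big|\quad\text{on }[\widetilde\eps/2,2\widetilde\eps].
\]
Otherwise let $\widehat\eps=\widetilde\eps$. The estimator is $\widehat\alpha_n=2-\widehat\eps$.

\subsection{Detection and estimation of the stability index}
Define
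\[
\lambda_n=\frac{n\eps}{4\ln n},\qquad s_n(\eps)=\sqrt{\frac{4\eps\ln(1/\eps)}n}.
\]
\begin{thm}\label{thm1}
Let $m=m_n\to\infty$ slowly enough, in a way that depends only on $B$ and $(\bar\eps_n)$. Then the following holds along every admissible sequence of parameters.
\begin{enumerate}
\item If $\lambda_n\to\lambda\in[0,\infty)$, then $N_n$ converges in law to the Poisson distribution of mean $\lambda$, and $\widehat\alpha_n-\alpha=O_\PP(\ln n/n)$. If $\alpha=2$, then $\PP(\widehat\alpha_n=2)\to1$.
\item If $\lambda_n\to\infty$, then $(\widehat\alpha_n-\alpha)/s_n(\eps)$ converges in law to $\mathcal N(0,1)$.
\end{enumerate}
\end{thm}
\begin{proof}See Subsection \ref{pf1}.\end{proof}

\subsection{An information inequality for stable vectors}
Let $\mathsf m$ be any $\sigma$-finite measure. Let $f$ be an $\R^n$-valued function whose coordinates are linearly independent and belong to $L^p(\mathsf m)$ for all $p$ near $\alpha$. We denote by $I_f(\alpha)$ the Fisher information of the family of laws $\alpha\mapsto M_\alpha(f)$.

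Lewis's theorem (\cite{Lewis}, and \cite{SZ} for $\alpha<1$) gives an invertible matrix $Q$ such that, with $r=|Qf|$ and $\theta=Qf/r$ on $\{r>0\}$,
\begin{equation}\label{lewis}
\int\theta\theta^\top r^\alpha\,d\mathsf m=\mathrm{Id}_n .
\end{equation}
Taking traces shows that $r^\alpha\mathsf m/n$ is a probability measure. Put
\[
\Omega_f(\alpha)=\Big(\frac1n\int r^\alpha|\ln r|^4\,d\mathsf m\Big)^{1/4}.
\]
\begin{thm}\label{thm2}
Let $0<\alpha_*<2$. There are a constant $C$ and a finite function $\mathcal I$, depending only on $\alpha_*$, such that for all $n$, $\mathsf m$, $f$ and $\alpha\in[\alpha_*,2)$,
\[
\sqrt{I_f(\alpha)/n}\le\sqrt{\mathcal I(\eps)}+C\,\Omega_f(\alpha),
\qquad\text{and}\qquad \mathcal I(\eps)\sim\frac1{4\eps\ln(1/\eps)}\ \text{ as }\eps\to0 .
\]
\end{thm}
\begin{proof}See Subsection \ref{pf2}.\end{proof}

For an independent standard sample, $\mathsf m$ is counting measure, $r=1$ and $\Omega_f=0$. By (\ref{NS}), the asymptotic behaviour of $\mathcal I$ cannot be improved. Some term like $\Omega_f$ is necessary, because multiplying $\mathsf m$ by $c$ multiplies the data by $c^{1/\alpha}$.

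\subsection{Optimality}
Fix any $(H,\sigma)\in\Theta_{B'}$ with $B'<B$. Given $\alpha_0=2-\eps_0$, let $P_n(\eps\,|\,\eps_0)$ be the law of the sample with parameters
\begin{equation}\label{path}
\alpha=2-\eps,\qquad H+\frac1\alpha-\frac1{\alpha_0},\qquad \sigma\,n^{1/\alpha-1/\alpha_0}.
\end{equation}
In the ranges of $\eps$ used below, the last two parameters converge to $(H,\sigma)$. The lower bounds are therefore local at each $(H,\sigma)$.

\begin{thm}\label{thm3}
\begin{enumerate}
\item Let $P_{n,\lambda}=P_n(4\lambda\ln n/n\,|\,0)$ and $0<\bar\lambda<\infty$. There are probability measures $R_{n,k}$, not depending on $\lambda$, such that
\begin{equation}\label{suff}
\sup_{0\le\lambda\le\bar\lambda}\Big\|P_{n,\lambda}-\sum_{k\ge0}e^{-\lambda}\frac{\lambda^k}{k!}R_{n,k}\Big\|_{TV}\longrightarrow0 .
\end{equation}
The Le Cam distance between $(P_{n,\lambda})_{\lambda\le\bar\lambda}$ and $(\mathrm{Poisson}(\lambda))_{\lambda\le\bar\lambda}$ tends to zero. For any tests of $P_{n,0}$ against $P_{n,\lambda}$, the sum of the two error probabilities has lower limit at least $e^{-\lambda}$.
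\item Let $\eps_n\to0$, $n\eps_n/\ln n\to\infty$ and $s_n=s_n(\eps_n)$. For every $L>0$ and any estimators $\check\alpha_n$,
\[
\liminf_{n\to\infty}\ \sup_{|\eps-\eps_n|\le Ls_n}\E_{P_n(\eps|\eps_n)}\min\Big\{\frac{(\check\alpha_n-\alpha)^2}{s_n^2},\,4L^2\Big\}\ \ge\ \frac1{1+\pi^2/L^2}.
\]
\end{enumerate}
\end{thm}
\begin{proof}See Subsection \ref{pf3}.\end{proof}

By Theorem \ref{thm1}, the test that rejects $\alpha=2$ when $N_n\ge1$ attains the first bound, uniformly over $\Theta_B$. The estimator $\widehat\alpha_n$ attains the second as $L\to\infty$, provided $2\eps_n\le\bar\eps_n$.

\begin{remark}\label{rem}
For $\eps\le(\ln n)^{-3}$, which includes the Poisson regime, Theorem \ref{thm3} remains true if $\sigma$ is held fixed in (\ref{path}). In that range it also applies to the model of \cite{Dang}, which has no free scale. We make no claim of efficiency at a fixed $\alpha<2$, and our proof does not give an explicit sequence $m_n$.
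\end{remark}

\section{Proofs}\label{sec3}
\subsection{Auxiliary results}\label{aux}
For $\eps>0$, the positive stable law with Laplace transform $\exp(-t^{\alpha/2})$ has L\'evy measure
\[
\varrho(dy)=\frac{\alpha/2}{\Gamma(\eps/2)}\,y^{-1-\alpha/2}dy .
\]
Let $\phi_y$ be the $\mathcal N(0,y)$ density and $\phi=\phi_1$. The L\'evy measure $\nu$ of $M_\alpha$ has density
\[
\int\phi_y(x)\varrho(dy)=c_\eps|x|^{\eps-3},\qquad c_\eps=\frac{\alpha\,2^{\alpha/2-1}\Gamma(\frac{\alpha+1}2)}{\sqrt\pi\,\Gamma(\eps/2)} .
\]
The function $c_\eps/\eps$ is smooth on $[0,2)$ and equals $1/2$ at $0$. The corresponding generator is
\begin{equation}\label{gen}
\begin{split}
\mathcal L_\eps\varphi&=\frac{c_\eps}\eps\,\varphi''+c_\eps\mathcal R_\eps\varphi,\\
\mathcal R_\eps\varphi(z)&=\int_0^\infty\big[\varphi(z+x)+\varphi(z-x)-2\varphi(z)-x^2\varphi''(z)\one_{x\le1}\big]x^{\eps-3}dx .
\end{split}
\end{equation}
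Both $\mathcal R_\eps$ and $\partial_\eps\mathcal R_\eps$ are bounded from $C_b^5$ to $C^1_b$, locally uniformly in $\eps\in[0,2)$.

\begin{lem}\label{tail}
For each $\delta>0$ there is $C$ such that, for $0\le\eps\le1$, real $g$ with $\|g\|_\alpha=1$, and $z>0$,
\[
\PP(|M_\alpha(g)|>z)\le2e^{-z^2/(2+\delta)}+C\eps z^{-\alpha}.
\]
\end{lem}
\begin{proof}
The variable has the law of $\sqrt S\,G$, where $G$ is standard normal and independent of $S$, and $\E e^{-tS}=\exp(-t^{\alpha/2})$. We have $\Var(e^{-tS})\le(2-2^{\alpha/2})t^{\alpha/2}\le\eps t^{\alpha/2}$. Chebyshev's inequality with $t=1/y$ gives $\PP(S>y)\le C\eps y^{-\alpha/2}$ for $y\ge1+\delta/2$. Apply this conditionally on $G$, with $y=z^2/G^2$. The event $z^2/G^2<1+\delta/2$ gives the exponential term.
\end{proof}

\begin{lem}\label{local}
Let $h\in\mathcal H$ and $D=\dist(s,[0,m+1])>0$. Then $|K_{0,h}(s)|^2\le C_B\,D^{-1}\min(1,m^2/D^2)$, where $C_B$ depends only on $B$.
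\end{lem}
\begin{proof}
Let $d=h-1/2$. By orthonormality, $|K_{0,h}(s)|$ is the maximum of $|G(s)|$ over
\[
G=\sum_{k=0}^{m+1}c_k\kappa_d(\cdot-k),\qquad \sum c_k=\sum kc_k=0,\qquad\|G\|_2=1 .
\]
The Fourier transform of $G$ is $-b_d|\xi|^{-1-d}\sum c_ke^{-ik\xi}$. Here $b_d=2\Gamma(1+d)\sin(\pi d/2)/d$, with $b_0=\pi$, is bounded below. If $\varphi\in C^2$ is supported in an interval of length $l$, Plancherel's theorem and scaling give
\begin{equation}\label{dual}
\Big|\sum c_k\varphi(k)\Big|\le C\big\||\xi|^{1+d}\widehat\varphi\big\|_2\le C\,l^{3/2-d}\|\varphi''\|_\infty .
\end{equation}
On the half-line from $s$ that contains $[0,m+1]$, cut $t\mapsto\kappa_d(s-t)-\kappa_d(D)$ into smooth dyadic pieces $\varphi_i$, supported where $2^{i-1}D\le|t-s|\le2^{i+1}D$. Only $i\ge0$ contributes to $G(s)$, and $\|\varphi_i''\|_\infty\le C(1+i)2^{i|d|}(2^iD)^{d-2}$. Since $|d|$ stays away from $1/2$, summing (\ref{dual}) gives $|G(s)|\le CD^{-1/2}$.

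If $D\ge m$, subtract from $t\mapsto\kappa_d(s-t)$ its tangent line at $0$. Multiply by a cutoff at scale $m$ that equals $1$ on $[0,m+1]$ and vanishes beyond distance $m/2$. The product has second derivative $O(D^{d-2})$. Then (\ref{dual}) gives $|G(s)|\le CD^{-1/2}(m/D)^{3/2-d}\le CD^{-1/2}m/D$.
\end{proof}

From here until the last step of Subsection \ref{pf1}, $m$ is fixed and $n$ is large. Constants $C$ may depend on $m$ and $B$, while $C_B$ depends only on $B$. All asymptotic statements are uniform over admissible parameters and $h\in\mathcal H$. We put $q=7/4$ and $\mathsf d=\frac12-\frac1{4B}$. Every exponent $d$ that occurs satisfies $|d|\le\frac12-\frac1{3B}$. Hence $g_d$ and its first two derivatives in $d$ are bounded by $C\bar g$, where
\[
\bar g(s)=\sum_{k=0}^{m+1}\min\big(|s-k|^{-\mathsf d},|s-k|^{-3/2}\big).
\]
For $w\in\R^3$, $\ln|w|$ differs by a constant from the average of $\ln|\langle e,w\rangle|$ over unit vectors $e$. So $\gamma(\eps,h)$ is a smooth function of $\alpha$ plus the average of $\ln\|\langle e,A_1g_{h-1/\alpha}\rangle\|_\alpha$. These norms are bounded below, because the coordinates of $g_d$ are linearly independent. The derivative of $|x|^\alpha$ is $(\alpha-1)$-H\"older. It follows that $\gamma$ is Lipschitz, and that, pointwise and with constant $C\bar g$,
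\begin{equation}\label{Ksm}
K_{\eps,h}\text{ is bounded and Lipschitz in }(\eps,h),\qquad\partial_hK_{\eps,h}\text{ is $(q-1)$-H\"older in }h .
\end{equation}

The measure $\widetilde M(g)=n^{1/\alpha}\int g(n(s-1))M_\alpha(ds)$ has the same law as $M_\alpha$. For $\eps>0$, let $\Pi$ be the Poisson process of its jumps $(s,x)$, with intensity $ds\,\nu(dx)$. Write $H_j,\sigma_j,d_j$ for the values at $t_{k_j}$, and set
\[
Z_j=\widetilde M(g_{d_j}(\cdot-k_j)),\qquad K_j=K_{\eps,H_j}(\cdot-k_j),\qquad W_j=\widetilde M(K_j).
\]

\begin{lem}\label{tangent}
We have $V_j=\sigma_jn^{-H_j}(Z_j+e_j)$, where $e_j$ is the integral of a kernel of $L^\alpha$ norm $O(\ln n/n)$. In particular $\E|e_j|^q\le C(\ln n/n)^q$ and $\sum_j|e_j|^2=o_\PP(1)$.
\end{lem}
\begin{proof}
Write (\ref{model}) as $\sigma(t)Y(t,d(t))$. For $t=t_{k_j+i}$, scaling gives
\[
X(t)=\sigma(t)Y(t_{k_j},d(t))+\sigma(t)n^{-H(t)}\widetilde M\big(\kappa_{d(t)}(k_j+i-\cdot)-\kappa_{d(t)}(k_j-\cdot)\big).
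\]
The kernel of the first term is a $C^2$ function of $t$ with values in $L^\alpha$. Its second differences are therefore $O(n^{-2})=O(n^{-H_j-1})$. In the second term, freezing $\sigma$, $H$ and $d$ at $t_{k_j}$ changes the kernel by $O(n^{-H_j-1}\ln n)$. For the last claim, use $(\sum|e_j|^2)^{q/2}\le\sum|e_j|^q$.
\end{proof}

\begin{lem}\label{var}
Let $\eps>0$ and $\varphi_j(W_j)\in L^2$. Let the functions $\omega_j$ be bounded and vanish near the origin. Suppose that for all $j$ and all unit vectors $\theta$,
\[
\E\int\big[\varphi_j(W_j+x\theta)-\varphi_j(W_j)-\omega_j(x\theta)\big]^2\nu(dx)\le v .
\]
Then, for all real $c_j$,
\[
\Var\sum_jc_j\Big[\varphi_j(W_j)-\sum_{(s,x)\in\Pi}\omega_j(xK_j(s))\Big]\le Cv\sum_jc_j^2 .
\]
\end{lem}
\begin{proof}
The Poincar\'e inequality \cite[Theorem 18.7]{LaP} states that $\Var F\le\E\iint(D_{s,x}F)^2ds\,\nu(dx)$, where $D_{s,x}F$ is the change in $F$ when $(s,x)$ is added to $\Pi$. Adding this point adds $xK_j(s)$ to $W_j$. By Minkowski's inequality and the homogeneity of $\nu$, the variance is at most $v\int(\sum_j|c_j||K_j|^{\alpha/2})^2ds$. The envelope $\bar g$ gives $\sup_j\sum_{j'}\int(|K_j||K_{j'}|)^{\alpha/2}\le C$, and the claim follows.
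\end{proof}

Let $u_j=(\ln\sigma_j-H_j\ln n+\gamma(\eps,H_j),\,H_j)$, and let $\bar u_b$ be the average of $u_j$ over the bin $b$. For $j\in b$ write
\begin{equation}\label{split}
(\widehat\ell_j,\widehat H_j)-u_j=\xi_b+\beta_j,\qquad \beta_j=\bar u_b-u_j .
\end{equation}
Then $\sum_{j\in b}\beta_j=0$ and $|\beta_j|\le\beta:=Cn^{-1/3}\ln n$.

\begin{lem}\label{pilot}
We have $\sum_b|\xi_b|^2=O_\PP(n^{-1/3})$. For deterministic $|c_b|\le1$, we have $\sum_bc_b\xi_b=O_\PP(n^{-1/6})$.
\end{lem}
\begin{proof}
We may ignore the projection on $\mathcal H$, since the first bound shows it to be inactive with probability tending to one. The vectors $A_iZ_j$ and $A_i(Z_j+e_j)$ have characteristic functions at most $e^{-c|\xi|^\alpha}$, hence bounded densities on $\R^3$. So the norms of these vectors and of all their translates have uniformly bounded moments of order $-7/3$. Now
\[
\big|\ln|w+e|-\ln|w|\big|\le|e|\,(|w|^{-1}+|w+e|^{-1}).
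\]
By H\"older's inequality, dropping the $e_j$ changes each $\xi_b$ by $O(\ln n/n)$ in $L^1$, which is negligible. After this change $\xi_b$ is centred, because $A_2Z_j$ has the law of $2^{H_j}A_1Z_j$.

The same moment bounds show that $\E(\ln|A_iZ_j+w|-\ln|A_iZ_j|)^2$ is at most $C|w|^2$, by integrating the gradient along the segment. It is also at most $C\ln^2(2+|w|)$. Lemma \ref{var} with $\omega_j=0$ therefore gives $\Var\sum c_j\ln|A_iZ_j|\le C\sum c_j^2$. This extends to $\eps=0$, since the variance is lower semicontinuous under convergence in law. There are about $n^{1/3}$ bins, each of size of order $n^{2/3}$, so both claims follow.
\end{proof}

\subsection{Proof of Theorem \ref{thm1}}\label{pf1}
Let $W=M_\alpha(K_{\eps,h})$. We have $\|\langle e,K_{\eps,h}\rangle\|_\alpha\to1$, uniformly over unit vectors $e$. Apply Lemma \ref{tail} on a fine finite net of the sphere. For a small $\delta=\delta(m)>0$ we get
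\begin{equation}\label{Wtail}
\PP(|W|>(1-3\delta)\tau)\le C\exp\Big(-\frac{\tau^2}{2+1/(2m)}\Big)+C\eps\tau^{-\alpha}.
\end{equation}
The next three lemmas hold uniformly over $\eps>0$ and deterministic $\tau$ with
\begin{equation}\label{thr}
\tau^2\ge(2+1/m)\ln(1/\eps).
\end{equation}
Put $\varpi=\eps\tau^{-\alpha}$. Under (\ref{thr}) we have $\tau\to\infty$ and $\varpi=o(\eps)$, and the right side of (\ref{Wtail}) is $O(\varpi)$.

\begin{lem}\label{rare}
Let $\Phi$ and $\Phi_j$ belong to a bounded subset of $C_b^2(\R^m)$ and vanish on $\{|w|\le1-2\delta\}$.
\begin{enumerate}
\item We have $\E|\Phi(W/\tau)|\le C\varpi$. For small $\|g\|_\alpha$,
\[
\E\Phi\big((W+M_\alpha(g))/\tau\big)=\E\Phi(W/\tau)+\mathsf L(g)+O(\varpi\|g\|_\alpha^q),
\]
where $\mathsf L$ is linear and $|\mathsf L(g)|\le C\varpi\|g\|_\alpha$.
\item We have $\Var\sum_jc_j\Phi_j(W_j/\tau)\le C\varpi\sum_j c_j^2$, and
\[
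\Var\sum_j\Big[\Phi(W_j/\tau)-\sum_{(s,x)\in\Pi}\Phi(xK_j(s)/\tau)\Big]=o(n\varpi).
\]
\end{enumerate}
\end{lem}
\begin{proof}
Let $\mathcal E=\{|W|>(1-3\delta)\tau\}$, so that $\PP(\mathcal E)\le C\varpi$. This gives the first bound.

Let $W'=M_\alpha(g)/\|g\|_\alpha$. By Lemma \ref{tail} and (\ref{thr}), there is $C_0$ such that $\PP(|W'|>z)\le C\eps z^{-\alpha}$ for $z\ge C_0\tau$. With $\mathcal E'=\mathcal E\cup\{|W'|>C_0\tau\}$, this gives $\E[(1+|W'|/\tau)^q;\mathcal E']\le C\varpi$. The first-order Taylor remainder of $\Phi$ is at most $C|M_\alpha(g)/\tau|^q$. For small $\|g\|_\alpha$, both the remainder and the linear term vanish off $\mathcal E'$. This proves part 1.

For part 2, let $R=\Phi((W+x\theta)/\tau)-\Phi(W/\tau)-\Phi(x\theta/\tau)$. Then $|R|\le C\min(1,|W|/\tau,|x|/\tau)$. Off $\mathcal E$, $R$ vanishes unless $|x|>\delta\tau$. Hence
\[
\E\int R^2d\nu\le C\,\PP(\mathcal E)\,\tau^{-\alpha}+C\varpi\,\E\min(1,|W|^2/\tau^2)=o(\varpi).
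\]
Also $\int\Phi(x\theta/\tau)^2\nu(dx)\le C\varpi$. Both claims now follow from Lemma \ref{var}.
\end{proof}

Let $c_\psi=\int_\R\psi(x^2)|x|^{-3}dx$, which lies in $[m/(m+1),1]$.

\begin{lem}\label{mean}
We have $p_\tau(\eps,h)=\varpi\,(mc_\psi/2+o(1))$. If moreover $\tau^2\le4\ln(1/\eps)$, then all difference quotients of $p_\tau(\cdot,h)$ on $[\eps/4,4\eps]$ equal $(\varpi/\eps)(mc_\psi/2+o(1))$.
\end{lem}
\begin{proof}
Freeze the kernel $K=K_{\eps,h}$. The laws of $t^{1/\alpha}W$, $t\ge0$, form a convolution semigroup with generator
\[
\mathcal A_\eps\Psi(w)=\int|K(s)|^{2-\eps}\,\mathcal L_\eps\big[\Psi(w+\cdot\,K(s)/|K(s)|)\big](0)\,ds .
\]
By (\ref{gen}), $\mathcal A_\eps\Psi=F_1+c_\eps F_2$. The functions $F_1,F_2$ and their derivatives in $\eps$ are uniformly bounded and Lipschitz in $w$. Moreover $F_1$ vanishes on the unit ball, and $F_2(0)\to mc_\psi$ because $\int|K_{0,h}|^2=m$. So for $t\le\tau^{-\alpha}$,
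\[
\E\mathcal A_\eps\Psi(t^{1/\alpha}W)=O(\varpi)+\eps(mc_\psi/2+o(1)),\qquad
\E(\partial_\eps\mathcal A_\eps)\Psi(t^{1/\alpha}W)=mc_\psi/2+o(1).
\]
Integrating the first relation over $t\in[0,\tau^{-\alpha}]$ gives the first claim.

For the second claim we have $\eps\ln\tau\to0$. So the above estimates and Lemma \ref{rare}.1 remain valid when the indices of the noise and of the kernel vary separately in $[\eps/4,4\eps]$. By (\ref{Ksm}), changing the kernel contributes $O(\varpi)$ to a difference quotient. With the kernel frozen, Fourier inversion applied to $1-\Psi\in C_c^\infty$ shows that the derivative in the index of the noise is
\[
\tau^{-\alpha}\,\E\big[(\partial_\eps\mathcal A_\eps+\ln\tau\,\mathcal A_\eps)\Psi(W/\tau)\big]=(\varpi/\eps)(mc_\psi/2+o(1)).\qedhere
\]
\end{proof}

\begin{lem}\label{poisson}
Let $\Lambda=n\varpi/2$ and $\eta_m=C_B\ln m/m$, with $C_B$ large enough. There is a Poisson variable $\mathsf P$ with $|\E\mathsf P-\Lambda|\le\eta_m\Lambda$ such that, for every deterministic $\tau'\in[\tau,(1+1/m)\tau]$,
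\[
N(\tau')-\sum_jp_{\tau'}(\eps,\widehat H_j)=\mathsf P-\E\mathsf P+R+o_\PP(\sqrt\Lambda),\qquad\E R^2\le\eta_m\Lambda .
\]
\end{lem}
\begin{proof}
\emph{Step 1: removing the estimates from the centring.} By Lemma \ref{rare}.1 and (\ref{Ksm}), $p_{\tau'}(\eps,\cdot)$ has derivative $O(\varpi)$ and Taylor remainder $O(\varpi|h-h'|^q)$. Expand around the average of $H_j$ over each bin. The terms linear in $\beta_j$ cancel. Lemma \ref{pilot} and H\"older's inequality give
\[
\sum_j\big[p_{\tau'}(\eps,\widehat H_j)-p_{\tau'}(\eps,H_j)\big]=\varpi\,O_\PP\big(\sqrt n+n^{1-q/3}+n\beta^q\big)=O_\PP(\varpi\sqrt n)=o_\PP(\sqrt\Lambda).
\]

\emph{Step 2: removing them from the count.} Write $(\delta_1,\delta_2)=\xi_b+\beta_j$ as in (\ref{split}). By Lemma \ref{tangent},
\begin{equation}\label{What}
\widehat W_j=e^{-\delta_1}T_{H_j+\delta_2}T_{H_j}^{-1}\big(W_j+O(|e_j|)\big).
\end{equation}
All of $\xi_b,\beta_j,e_j$ tend to zero in probability, uniformly in $j$. Choose a smooth $\chi$ with values in $[0,1]$, equal to $0$ for $|w|\le1-2\delta$ and to $1$ for $|w|\ge1-\delta$. Put $\chi_j=\chi(W_j/\tau')$. Since $\nabla\Psi$ has compact support, with probability tending to one we have for all $j$
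\[
\Psi(\widehat W_j/\tau')-\Psi(W_j/\tau')=\Phi_{H_j}(W_j/\tau')\cdot(\xi_b+\beta_j)+O\big(\chi_j(|\xi_b|^2+\beta^2+|e_j|)\big),
\]
where $\Phi_h(w)=(-\nabla\Psi(w)\cdot w,\ \nabla\Psi(w)\cdot T_h'T_h^{-1}w)$.

Write $\Phi_{H_j}(W_j/\tau')=\mu(H_j)+\zeta_j$ with $\zeta_j$ centred. By Lemma \ref{rare}.1, $\mu$ and its Lipschitz constant are $O(\varpi)$. Lemmas \ref{pilot} and \ref{rare}.2, the Cauchy--Schwarz inequality and $\sum_{j\in b}\beta_j=0$ give
\begin{align*}
\sum_j\zeta_j\cdot\beta_j&=O_\PP(\beta\sqrt\Lambda),&
\sum_b\xi_b\cdot\sum_{j\in b}\zeta_j&=O_\PP(n^{-1/6}\sqrt\Lambda),\\
\sum_j\mu(H_j)\cdot\beta_j&=O(n\varpi\beta^2),&
\sum_b\xi_b\cdot\sum_{j\in b}\mu(H_j)&=O_\PP(\varpi\sqrt n).
\end{align*}
Lemma \ref{rare} also gives $\sum_j\chi_j=O_\PP(\Lambda)$ and $\max_b\sum_{j\in b}\chi_j=O_\PP(n^{2/3}\varpi+\sqrt\Lambda)$. So the remainders add up to
\[
O_\PP\big(n^{1/3}\varpi+n^{-1/3}\sqrt\Lambda+n\varpi\beta^2\big)+O_\PP(\sqrt\Lambda)\Big(\sum_j|e_j|^2\Big)^{1/2}.
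\]
All these terms are $o_\PP(\sqrt\Lambda)$.

\emph{Step 3: counting jumps.} By Steps 1 and 2 and Lemma \ref{rare}.2, the left side in the lemma equals, up to $o_\PP(\sqrt\Lambda)$, the centred sum over $\Pi$ of
\[
F(s,x)=\sum_j\Psi(xK_j(s)/\tau').
\]
Let $F_0(s,x)=\#\{j:|xK_j(s)|>\tau\}$, and let $\mathsf P$ be the number of points of $\Pi$ in $\{F_0\ge1\}$. Integrals of $F$ and $F_0$ are taken against $ds\,\nu(dx)$. We have $0\le F\le F_0$, and by homogeneity
\[
\int F_0=\frac{2c_\eps}{\alpha\tau^\alpha}\sum_j\int|K_j|^\alpha=\Big(\frac m{m+2}+o(1)\Big)\Lambda,\qquad \int F\ge(1+1/m)^{-3}\int F_0 .
\]
In the same way,
\[
\int F_0(F_0-1)=\frac{2c_\eps}{\alpha\tau^\alpha}\sum_{j\ne j'}\int\min(|K_j|,|K_{j'}|)^\alpha ds .
\]
Let $D_j(s)=\dist(s,[k_j,k_j+m+1])$. Bound each minimum by the term whose block is farther from $s$. The number of $j'\ne j$ with $D_{j'}\le D_j$ is at most an absolute constant times $(1+D_j/m)\one_{D_j\ge1/2}$. By Lemma \ref{local} and dominated convergence, for large $n$,
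\[
\int_{D_j\ge1/2}(1+D_j/m)|K_j|^\alpha ds\le C_B\ln m .
\]
Hence $\int F_0(F_0-1)\le C_B\Lambda\ln m/m$. The lemma follows from the pointwise bounds
\[
0\le F_0-\one_{F_0\ge1}\le F_0(F_0-1),\qquad(F-\one_{F_0\ge1})^2\le F_0-F+F_0(F_0-1).\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm1}]
For fixed $m$, (\ref{Wtail}), (\ref{What}) and a union bound give $\PP(N(\tau_*)=0)\to1$, uniformly over $0\le\eps\le1/n$. This statement and Lemmas \ref{mean} and \ref{poisson} are uniform in the parameters for each fixed $m$. By a diagonal argument they remain true when $m=m_n\to\infty$ slowly enough, and then $\eta_m\to0$ and $Jmc_\psi/n\to1$. We also require $m_n\le\ln(1/\bar\eps_n)$ for large $n$. The case $\eps\le1/n$, and in particular $\alpha=2$, is now settled. Assume $\eps>1/n$, so that $\tau_*$ satisfies (\ref{thr}).

1. Take $\tau=\tau'=\tau_*$. Then $\Lambda\to\lambda$, and the two lemmas give $N(\tau_*)=\mathsf P+o_\PP(1)$ with $\E\mathsf P\to\lambda$. The rate follows from $\widehat\eps\le2\widetilde\eps\le4\tau_*^2N(\tau_*)/n$.

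2. With the same choice, $\Lambda\to\infty$ and $N(\tau_*)/\Lambda\to1$ in probability. The derivative of $\ln(x\tau_*^x)$ with respect to $\ln x$ is at least one. Hence $\widetilde\eps/\eps\to1$ in probability.

Now let $l=\lceil\ln(1/\eps)\rceil$ and take $\tau^2=(2+1/m)l$, so that $\Lambda\sim n\eps/(4\ln(1/\eps))\to\infty$. With probability tending to one, $\widehat\tau^2$ is one of the three numbers $(2+1/m)(l+i)$, $i=0,1,2$. Lemma \ref{poisson} applies to all three with the same $\mathsf P$. By Lemma \ref{mean}, the difference quotients of $\sum_jp_{\widehat\tau}(\cdot,\widehat H_j)$ on $[\eps/4,4\eps]$ are $(1+o(1))\Lambda/\eps$. So with probability tending to one this function takes the value $N(\widehat\tau)$ at exactly one point of $[\widetilde\eps/2,2\widetilde\eps]$, and
\[
\frac\Lambda\eps(\widehat\eps-\eps)=\mathsf P-\E\mathsf P+o_\PP(\sqrt\Lambda).
\]
Since $\eps/\sqrt\Lambda\sim s_n(\eps)$, the central limit theorem for Poisson variables completes the proof.
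\end{proof}

\subsection{Proof of Theorem \ref{thm2}}\label{pf2}
Here constants depend only on $\alpha_*$. Fisher information is invariant under a fixed invertible linear map, so we may assume $f=r\theta$ with (\ref{lewis}). Put $\mu=r^\alpha\mathsf m$, a measure of mass $n$.

Take a Poisson process $(s_i,y_i)$ of intensity $\mu\otimes\varrho$, and let $\Sigma=\sum_{y_i\le1}y_i\theta(s_i)\theta(s_i)^\top$. Given $\Sigma$, let $Z$ have law $\mathcal N(0,\Sigma)$. Let $\nu^+$ be the measure with density $\int_1^\infty\phi_y\,\varrho(dy)$. Its mass is $|\nu^+|=1/\Gamma(\eps/2)\le C\eps$. Let $\Pi^+$ be an independent Poisson process of intensity $\mu\otimes\nu^+$. Comparing characteristic functions shows that $M_\alpha(f)$ has the law of
\[
\mathbf X=Z+Y,\qquad Y=\sum_{(s,x)\in\Pi^+}x\,\theta(s).
\]
Put $v=v(s)=1/(\theta^\top\Sigma^{-1}\theta)$ and $\bar\E[\,\cdot\,]=n^{-1}\int\E[\,\cdot\,]\,d\mu$.

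\begin{lem}\label{matrix}
The matrix $\Sigma$ is almost surely invertible. Under $\bar\E$, each moment of $v$, $1/v$ and $|\Sigma^{-1}\theta|$ is bounded by a constant. Moreover $\bar\E v^{-1}\le e^{|\nu^+|}\Gamma(1+2/\alpha)$, and this bound tends to $1$ as $\eps\to0$.
\end{lem}
\begin{proof}
Keeping only the points with $y_i>y_0>0$ decreases $\Sigma$. It leaves a Poisson number, of mean $n\varrho((y_0,1])$, of independent terms $y\theta\theta^\top$. By (\ref{lewis}),
\[
\E e^{-ty\theta\theta^\top}=\big(1-n^{-1}\E(1-e^{-ty})\big)\mathrm{Id}_n .
\]
Remove the terms one at a time with the Golden--Thompson inequality $\tr e^{A+A'}\le\tr(e^Ae^{A'})$, as in \cite{AW}. Then let $y_0\to0$. We obtain
\[
\E\tr e^{-t\Sigma}\le n\exp\Big(-\int_0^1(1-e^{-ty})\varrho(dy)\Big)\le n\exp(|\nu^+|-t^{\alpha/2}).
\]
Integrating against $t^{k-1}/(k-1)!$ gives $\E\tr\Sigma^{-k}\le ne^{|\nu^+|}\Gamma(1+2k/\alpha)/k!$. By Jensen's inequality and (\ref{lewis}),
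\[
\int v^{-k}d\mu\le\tr\Sigma^{-k},\qquad\int|\Sigma^{-1}\theta|^{2k}d\mu\le\tr\Sigma^{-2k}.
\]
Finally $v\le\theta^\top\Sigma\theta$, and by (\ref{lewis}) all cumulants of $\theta^\top\Sigma\theta$ lie between $0$ and $\int_0^1y\,\varrho(dy)\le C$.
\end{proof}

Let $\zeta(s)=v\,\theta^\top\Sigma^{-1}Z$. Given $\Sigma$, it has density $\phi_v$ and is independent of $Z-\zeta\theta$. For $\varphi\in C_c^\infty(\R^n)$ define
\[
G_s(z)=\E\big[\varphi(Z-\zeta\theta+z\theta+Y)\,\big|\,\Sigma\big].
\]
The next lemma represents a perturbation of the densities $\phi_v$, partly through $Z$ and partly through the jumps.

\begin{lem}\label{score}
Let $a_s,b_s$ be even integrable functions on $\R$, depending measurably on $(s,\Sigma)$, with $\int(a_s+b_s)=0$. Put $\mathsf a=\int a_s^2/\phi_v$ and $\mathsf b=\int b_s^2/(\phi_v*\nu^+)$. Assume that $\mathsf a$, $\mathsf b$ and the bracket below are $\bar\E$-integrable. Then there is a random variable $S$, not depending on $\varphi$, such that
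\[
\E[S\varphi(\mathbf X)]=n\bar\E\int G_s\,(a_s+b_s),\qquad
\E S^2\le n\bar\E\big[\mathsf b+2(\mathsf a+|\nu^+|\mathsf b)\,v^2|\Sigma^{-1}\theta|^2\big].
\]
\end{lem}
\begin{proof}
With $\tilde a_s=a_s/\phi_v$ and $\tilde b_s=b_s/(\phi_v*\nu^+)$, set
\[
S=\int\tilde a_s(\zeta(s))\,\mu(ds)+\sum_{(s,x)\in\Pi^+}\tilde b_s(\zeta(s)+x).
\]
The first term contributes $n\bar\E\int G_sa_s$ to $\E[S\varphi(\mathbf X)]$. By the Mecke formula \cite[Theorem 4.1]{LaP}, the second contributes
\[
n\bar\E\int\tilde b_s(\zeta+x)\,\varphi(\mathbf X+x\theta)\,\nu^+(dx)=n\bar\E\int G_s\,\tilde b_s\,(\phi_v*\nu^+)=n\bar\E\int G_sb_s .
\]

For the second moment, note first that $\E\Var(S\,|\,\Sigma,Z)=n\bar\E\,\mathsf b$. Next,
\[
\E[S\,|\,\Sigma,Z]=\int F_s(\zeta(s))\,\mu(ds),\qquad F_s=\tilde a_s+\tilde b_s*\nu^+ .
\]
The function $F_s$ is even and centred under $\phi_v$. Its norm $k_s$ in $L^2(\phi_v)$ satisfies $k_s^2\le2(\mathsf a+|\nu^+|\mathsf b)$. Its Hermite expansion starts at degree two. So, given $\Sigma$, the covariance of $F_s(\zeta(s))$ and $F_{s'}(\zeta(s'))$ is at most $k_sk_{s'}$ times the squared correlation of $\zeta(s)$ and $\zeta(s')$. With primes denoting values at $s'$, this bound is
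\[
k_sk_{s'}\,vv'(\theta^\top\Sigma^{-1}\theta')^2\le\tfrac12\big(k_s^2v^2+k_{s'}^2v'^2\big)(\theta^\top\Sigma^{-1}\theta')^2 .
\]
By (\ref{lewis}), the double integral of the right side is $\int k_s^2v^2|\Sigma^{-1}\theta|^2d\mu$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm2}]
The density of $M_\alpha(f)$ is positive, being a mixture of nondegenerate Gaussian densities. It is $C^1$ in $\eps$ by Fourier inversion. Differentiating the characteristic function, and using the symmetry of $\mathcal L_\eps$, gives
\begin{align*}
\partial_\eps\E\varphi(M_\alpha(f))&=n\bar\E\big[(\partial_\eps\mathcal L_\eps-\ln r\,\mathcal L_\eps)[\varphi(\mathbf X+\cdot\,\theta)](0)\big]\\
&=n\bar\E\int G_s\,\big(\partial_\eps\mathcal L_\eps\phi_v-\ln r\,\mathcal L_\eps\phi_v\big).
\end{align*}
Both $\partial_\eps\mathcal L_\eps\phi_v$ and $\mathcal L_\eps\phi_v$ are even and have integral zero. We apply Lemma \ref{score} to each of the two terms and obtain variables $S_1$ and $S_2$. The score is then $\E[S_1+S_2\,|\,\mathbf X]$, so $\sqrt{I_f}\le\|S_1\|_2+\|S_2\|_2$.

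\emph{One-dimensional estimates.} Put $y=z/\sqrt v$ and $\langle y\rangle=2+|y|$. Let $\mathsf p(v)$ denote any bound of the form $C(v^k+v^{-k})$. By scaling,
\begin{equation}\label{Lphi}
\mathcal L_\eps\phi_v(z)=v^{(\eps-3)/2}\Big[\frac{c_\eps}\eps\phi''(y)+c_\eps\mathcal R_\eps\phi(y)\Big].
\end{equation}
From (\ref{gen}) we have $|\mathcal R_\eps\phi(y)|\le C\langle y\rangle^{\eps-3}$ and $|\partial_\eps\mathcal R_\eps\phi(y)|\le C\langle y\rangle^{\eps-3}\ln\langle y\rangle$. Also $\mathcal R_\eps\phi(y)\sim|y|^{\eps-3}$ as $|y|\to\infty$, uniformly in $\eps$. Since the density of $\varrho$ is decreasing,
\[
\phi_v*\nu^+(z)\ge\int_{1+v}^\infty\phi_u(z)\varrho(du)=\frac{c_\eps|z|^{\eps-3}}{\Gamma(\frac{\alpha+1}2)}\int_0^{z^2/(2+2v)}u^{(\alpha-1)/2}e^{-u}du .
\]
Consequently, for all $v$ and $z$,
\begin{equation}\label{crude}
|\partial_\eps\mathcal L_\eps\phi_v(z)|\le\mathsf p(v)\langle y\rangle^{\eps-3}(1+\eps\ln\langle y\rangle),\qquad
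\phi_v*\nu^+(z)\ge\frac{\eps\langle y\rangle^{\eps-3}}{\mathsf p(v)} .
\end{equation}
As $\eps\to0$ and $|z|\to\infty$, with $v$ in a compact subset of $(0,\infty)$,
\begin{equation}\label{fine}
\partial_\eps\mathcal L_\eps\phi_v(z)=|z|^{\eps-3}\big(\tfrac12+o(1)+O(\eps\ln|z|)\big),\qquad
\phi_v*\nu^+(z)\ge\eps|z|^{\eps-3}\big(\tfrac12-o(1)\big).
\end{equation}

\emph{The term $S_2$.} Take for $a_s$ and $b_s$ the two summands of (\ref{Lphi}), multiplied by $-\ln r$. By (\ref{crude}), $\mathsf a+\mathsf b\le\mathsf p(v)\ln^2r$. Lemma \ref{matrix} and the Cauchy--Schwarz inequality give $\E S_2^2\le Cn\,\Omega_f^2$.

\emph{The term $S_1$.} Fix $\eta\in(0,1/2)$ and let $T^2=2(1-\eta)\max(0,\ln(1/\eps))$. Take for $a_s$ and $b_s$ the restrictions of $\partial_\eps\mathcal L_\eps\phi_v$ to $\{|y|\le T\}$ and to $\{|y|>T\}$. By (\ref{crude}) and Lemma \ref{matrix}, $\E S_1^2/n$ is bounded by a finite function of $\eps$. For small $\eps$, (\ref{crude}) gives
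\[
\mathsf a\le\mathsf p(v)e^{T^2/2}=\mathsf p(v)\,\eps^{\eta-1},\qquad\mathsf b\le\frac{\mathsf p(v)}{\eps T^2}.
\]
For $v$ in a compact set, (\ref{fine}) gives the sharper bound
\[
\mathsf b\le\frac{1+o(1)}{2\eps}\int_{|z|>\sqrt vT}|z|^{\eps-3}dz=\frac{1+o(1)}{2\eps vT^2}.
\]
By Lemma \ref{matrix}, $\mathsf p(v)$ is uniformly integrable and $\bar\E v^{-1}\le1+o(1)$. So $\bar\E\,\mathsf b\le(1+o(1))/(2\eps T^2)$. The other terms in Lemma \ref{score} are $O(\eps^{\eta-1})$. Therefore, uniformly in $n$, $\mathsf m$ and $f$,
\[
\frac{\E S_1^2}n\le\frac{1+o(1)}{4(1-\eta)\,\eps\ln(1/\eps)}\qquad(\eps\to0).
\]
Letting $\eta$ tend to zero slowly with $\eps$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm3}}\label{pf3}
Along (\ref{path}), the exponent $d=H-1/\alpha_0$ is fixed. Up to factors that do not depend on $\alpha$, the sample is $M_\alpha(f)$ with control measure $\mathsf m=n\,ds$ and
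\[
f_k(s)=\kappa_{d_k}(t_k-s)-\kappa_{d_k}(s),\qquad d_k=d(t_k),\quad0\le k\le n .
\]

\begin{lem}\label{omega}
For this kernel, $\Omega_f(\alpha)\le C_B$ when $\eps$ and $\eps_0$ are small and $n$ is large.
\end{lem}
\begin{proof}
We use the variable $x=n(s-1)$, so that $\mathsf m=dx$. Let $E$ be the union of the cells $|x-k|\le1/2$ over the integers $-n/2\le k\le2n$. For $G=\sum c_kf_k$ put $b_k=c_kn^{-d_k}$ and $b^*=\max|b_k|$. For $k\notin[0,n]$ let $b_k=0$.

\emph{The region $E$.} Recall that $\kappa_d''(x)=(d-1)|x|^{d-2}$. On the cell $k$ we can thus write
\[
G=b_k\kappa_{d_k}(x-k)+G_k,\qquad|G_k''|\le Cb^*\Big(\sum_{l\ne k}|l-k|^{-3/2}+n\cdot n^{-3/2}\Big)\le Cb^* .
\]
Fix a small constant $\eta>0$. In a cell where $|b_k|=b^*$, the function $G''$ then has constant sign and modulus at least $b^*$ on $[k+\eta,k+2\eta]$. Let $E_0\subset E$ be the union of these intervals over all cells. It follows that $b^*\le C\|G\|_{L^2(E_0)}$. In particular the $f_k$ are linearly independent. Each $G_k$ is an affine function plus $O(b^*)$, so also
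\[
|G(x)|\le C\dist(x,\mathbb Z)^{-\mathsf d}\,\|G\|_{L^2(E_0)},\qquad x\in E .
\]
By (\ref{lewis}), the coordinates of $Qf$ are orthonormal for the norm $\|G\|_*^2=\int G^2r^{\alpha-2}dx$. Hence $r=\sup\{|G|:\|G\|_*=1\}$ pointwise. Let $r_0=\sup_{E_0}r$, which is finite. Since $\|G\|^2_{L^2(E_0)}\le r_0^{2-\alpha}\|G\|_*^2$, we get $r_0^2\le Cr_0^{2-\alpha}$, that is, $r_0\le C$. Therefore
\begin{equation}\label{rE}
b^*\le C\|G\|_*,\qquad r\le C\dist(x,\mathbb Z)^{-\mathsf d}\ \text{ on }E .
\end{equation}
As $2\mathsf d<1$, the region $E$ contributes $O(1)$ to $\Omega_f^4$.

\emph{The complement of $E$.} There $s$ stays away from $U$. So $\kappa_d(t-s)-\kappa_d(s)$ and each of its derivatives in $(t,d)$ are bounded by a constant times $w(s)=\min(|s|^{-\mathsf d},|s|^{\mathsf d-1})$. By (\ref{rE}), $\sum|c_k|\le Cn^{3/2}\|G\|_*$, and thus $r\le Cn^{3/2}w$. Choose $\delta\in(0,1/3)$ so small that $\int w^{\alpha(1\pm\delta)}ds$ is bounded for $\alpha$ near $2$. Then
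\begin{equation}\label{r1}
\frac1n\int_{E^c}r^{\alpha(1\pm\delta)}dx\le Cn^4 .
\end{equation}
Split $U$ into $\lceil\sqrt n\,\rceil$ equal intervals. On each of them impose $\sum c_kt_k^id_k^j=0$ for $i+j\le8$, the sum being over the $t_k$ in that interval. This defines a subspace of codimension $O(\sqrt n)$. If $G$ lies in it and $\|G\|_*=1$, Taylor's formula gives $|G|\le Cn^{3/2}n^{-9/2}w$ on $E^c$. Since $|G|\le r$,
\[
\int_{E^c}G^2r^{\alpha-2}dx\le\int_{E^c}|G|^\alpha dx\le Cn^{-2}.
\]
Now $r^2=\sum G_i^2$ for any orthonormal basis $(G_i)$. Taking a basis adapted to the subspace, we get
\begin{equation}\label{r2}
\frac1n\int_{E^c}r^\alpha dx\le Cn^{-1/2}.
\end{equation}
H\"older's inequality between (\ref{r1}) and (\ref{r2}) gives $n^{-1}\int_{E^c}r^{\alpha(1\pm\delta/9)}dx\le C$. The lemma follows, because $r^\alpha|\ln r|^4\le C(r^{\alpha(1+\delta/9)}+r^{\alpha(1-\delta/9)})$.
\end{proof}

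\begin{proof}[\bf Proof of Theorem \ref{thm3}]
By Theorem \ref{thm2} and Lemma \ref{omega}, the Fisher information along (\ref{path}) is at most
\begin{equation}\label{info}
(1+o(1))\,\frac n{4\eps\ln(1/\eps)}\qquad(n\to\infty,\ \eps\to0).
\end{equation}
If $\sigma$ is held fixed, the control measure is $ds$ and $r^\alpha$ is multiplied by $n$. Then $\Omega_f\le C\ln n$, and (\ref{info}) still holds for $\eps\le(\ln n)^{-3}$. The argument below therefore also proves Remark \ref{rem}.

1. Let $q_\lambda$, $S_\lambda$ and $I_n(\lambda)$ be the density, score and information of $P_{n,\lambda}$. By (\ref{info}), $\lambda I_n(\lambda)\le1+o(1)$ uniformly on $(0,\bar\lambda]$. Fix $\lambda_0\in(0,\bar\lambda)$ and an integer $l$, and put $N'=\min(N_n,l)$. Expanding the square,
\begin{align*}
\int_{\lambda_0}^{\bar\lambda}\lambda\,\E_\lambda\Big(S_\lambda-\frac{N'}\lambda+1\Big)^2d\lambda
&=\int_{\lambda_0}^{\bar\lambda}\lambda I_n(\lambda)\,d\lambda-2\big(\E_{\bar\lambda}N'-\E_{\lambda_0}N'\big)\\
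&\quad+\int_{\lambda_0}^{\bar\lambda}\frac{\E_\lambda(N'-\lambda)^2}\lambda\,d\lambda .
\end{align*}
Let $n\to\infty$ and then $l\to\infty$. By Theorem \ref{thm1}, the upper limit of the right side is at most $(\bar\lambda-\lambda_0)(1-2+1)=0$. So for each fixed $k$,
\[
\int_{\lambda_0}^{\bar\lambda}\E_\lambda\big[|S_\lambda-k/\lambda+1|;\,N_n=k\big]d\lambda\longrightarrow0 .
\]
Let $\pi_\lambda(k)=e^{-\lambda}\lambda^k/k!$. The derivative of $q_\lambda/\pi_\lambda(k)$ in $\lambda$ is $(S_\lambda-k/\lambda+1)\,q_\lambda/\pi_\lambda(k)$. Hence
\[
\sup_{\lambda_0\le\lambda\le\bar\lambda}\int_{\{N_n=k\}}\Big|\frac{q_\lambda}{\pi_\lambda(k)}-\frac{q_{\bar\lambda}}{\pi_{\bar\lambda}(k)}\Big|\longrightarrow0 .
\]
Take $R_{n,k}=P_{n,\bar\lambda}(\,\cdot\,|\,N_n=k)$, chosen arbitrarily if this event is null. We have $P_{n,\bar\lambda}(N_n=k)\to\pi_{\bar\lambda}(k)$, and the Poisson laws with $\lambda\le\bar\lambda$ are tight. This gives (\ref{suff}) on $[\lambda_0,\bar\lambda]$.

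For $0<\lambda<\lambda_0$ and large $n$, we have $\|q_\lambda-q_{\lambda_0}\|_1\le\int_0^{\lambda_0}\sqrt{I_n}\le3\sqrt{\lambda_0}$. This extends to $\lambda=0$ by continuity of the densities. Letting $\lambda_0\to0$ proves (\ref{suff}).

The kernel $k\mapsto R_{n,k}$ carries the Poisson experiment to ours, up to $o(1)$ in total variation. By Theorem \ref{thm1}, the statistic $N_n$ does the same in the other direction. So the Le Cam distance tends to zero. Finally, (\ref{suff}) shows that a test accepts under $P_{n,\lambda}$ with probability at least $e^{-\lambda}$ times its acceptance probability under $P_{n,0}$, up to $o(1)$. This gives the bound on the errors.

2. We have $s_n=o(\eps_n)$. By (\ref{info}), the information for the parameter $(\eps-\eps_n)/s_n\in[-L,L]$ is at most $1+o(1)$. Projecting an estimator of this parameter on $[-L,L]$ makes its squared error at most the truncated loss in the statement. The van Trees inequality \cite{GL} bounds the Bayes quadratic risk from below by the inverse of the sum of the mean information and the information of the prior. The prior density $L^{-1}\cos^2(\pi x/(2L))$ has information $\pi^2/L^2$, and the result follows.
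\end{proof}

\end{document}
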